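# Randomized strong quenches outperform uniform proposals in two low-temperature spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact diagonalization suggests that quantum-enhanced Markov chain Monte Carlo keeps a scaling advantage over uniform proposals however strong the transverse field is made. We ask whether this plateau is a finite-size effect, and prove that for randomized quenches of finite duration it is not. We treat the Sherrington-Kirkpatrick and 3-spin models without longitudinal fields. The transverse field is drawn uniformly from $[\bar h,2\bar h]$ and the time from $[0,T]$, with $T\ge1$ in the first model and $T\ge\bar h$ in the second. With high probability, at all sufficiently low temperatures and for all $\bar h$ above a constant, the spectral gap exceeds that of the uniform proposal by a factor $e^{cN}$, provided $\bar hT\le e^{cN}$. The constant $c>0$ is small and is not computed, but it is independent of the field and the temperature. The gain between distant near-ground states comes from a correlation of their local fields. The strict infinite-time limit is not covered.

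## I. Introduction

Many questions about $N$ binary variables $x_i=\pm1$ with energy $H_c$ come down to drawing configurations from

$$\pi(x)=e^{-\beta H_c(x)}/\mathcal Z. \tag{1}$$

For a spin glass at low temperature this is hard, because a Markov chain has to travel between well-separated valleys.

Layden et al. [1] proposed generating such moves by measuring the system after a transverse-field quench. They reported favourable gap scaling on small spin glasses, and later work has refined the choice of parameters and added ramps [2, 3]. On these models the evidence for an advantage is numerical. The analytical results of Orfi and Sels point the other way: there is no speedup for a marked item [4], and in the long-time limit the gap is bounded above by inverse participation ratios [5].

Ref. [5] also contains a surprising observation. For the Sherrington-Kirkpatrick (SK) and 3-spin models with $N\le13$, the fitted gap exponent levels off at large field at a value better than that of uniform guessing. There are reasons to doubt that this plateau persists. The same paper shows that small sizes are misleading for the Ising chain. A bare rotation connects two orthogonal valleys with probability at most $2^{-N}$. Moreover, the first-order effective Hamiltonian that describes the SK plateau vanishes identically for the 3-spin model.

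Here we show that, for quenches with a random field and a random finite duration, an advantage uniform in the field survives as $N\to\infty$ in both models. It is available after a time of order one in the SK model and of order $h$ in the 3-spin model. We know of no earlier proof that the chain beats the uniform proposal on either model.

The closest rigorous results concern other algorithms. They include small exponential improvements over Grover search [6, 7] and disorder-averaged QAOA success probabilities [8]. A spectral gap requires more than an average: one must exclude destructive interference for *every* pair of near-ground states. Expansions for mean-field glasses usually rest on zero-free regions [9, 10], which we do not have for all pairs at once. We instead prove a sharp upper bound at complex coupling and turn it into a lower bound by subharmonicity, in the spirit of Herman [11].

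## II. Algorithm Overview

For $p=2$ (SK) and $p=3$, let

$$H_c(x)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p}, \tag{2}$$

with independent centered Gaussian couplings of variance $p!/N^{p-1}$. Then $\mathbb E\,H_c(x)H_c(y)=Nq^p+O(1)$, where $q=x\cdot y/N$ is the overlap. This differs from Ref. [5] by an overall factor $\sqrt2$, and we omit the weak longitudinal fields added there to the SK model. "With high probability" means with probability tending to one over the couplings as $N\to\infty$.

With $X=\sum_i\sigma_i^x$, a single quench proposes $y$ from $x$ with probability $Q_{h,t}(y|x)=|\langle y|e^{-it(H_c+hX)}|x\rangle|^2$. Following Ref. [1], both parameters are redrawn at each step, and we take

$$Q(y|x)=\frac1{\bar hT}\int_{\bar h}^{2\bar h}\!dh\int_0^T\!dt\;Q_{h,t}(y|x). \tag{3}$$

This proposal is symmetric and is accepted with probability $\min\{1,\pi(y)/\pi(x)\}$. The spectral gap $\delta$ is one minus the largest modulus of a nontrivial eigenvalue of the resulting chain.

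Let $x_0$ be a ground state, with energy $E_0$. For the uniform proposal, the indicator of $x_0$ as a test function gives

$$\delta_{\rm unif}\le 2^{-N}/\pi(x_0). \tag{4}$$

**Theorem 1.** *For $p=2,3$ there are constants $c,h_0,\beta_0>0$ such that, with high probability, for all $\beta\ge\beta_0$, $\bar h\ge h_0$ and $T\ge\bar h^{\,p-2}$ with $\bar hT\le e^{cN}$,*

$$\delta\ \ge\ e^{cN}\,2^{-N}/\pi(x_0)\ \ge\ e^{cN}\delta_{\rm unif}. \tag{5}$$

Writing $\delta=2^{-kN}$, the exponent $k$ therefore stays below one by a fixed amount throughout this range.

## III. Amplitude Analysis

Write $H_c(z)=-\mathcal J(z,\dots,z)$, where $\mathcal J$ is the symmetric $p$-linear form with entries $J/p!$ and zeros on the diagonals. For a $k$-tuple $I$ of sites, $\mathcal J_I(u)$ is obtained by fixing $k$ indices to $I$ and contracting the others with a list $u$ of $p-k$ vectors. In this section the couplings are deterministic and only need to satisfy

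$$|\mathcal J(u^1,\dots,u^p)|\le LN^{1-p/2}\,|u^1|\cdots|u^p| \tag{6}$$

for all complex vectors, where $|\cdot|$ is the Euclidean norm. Constants $C$ may depend on $L$ and may change from line to line.

Fix $x,y$ at Hamming distance $d=N(1-q)/2$ and set $\tau_i=x_iy_i$. The local fields are $b_i^u=2\mathcal J_i(u)$ for $p=2$ and $b_i^{uv}=3\mathcal J_i(u,v)$ for $p=3$, with $u,v\in\{x,y\}$. Let $\Xi_i$ be the sum of their squares at site $i$.

With $\theta=ht$ and $\lambda=1/h$, the transition amplitude is

$$\mathcal A(\lambda)=\langle y|e^{-i\theta(X+\lambda H_c)}|x\rangle,\qquad |\mathcal A(0)|^2=\cos^{2(N-d)}\!\theta\,\sin^{2d}\!\theta. \tag{7}$$

We hold $\theta$ real and let $\lambda$ be complex. Write the propagator as $e^{-i\theta X}W_\theta$, where

$$\partial_sW_s=-i\lambda H_c(Z(s))W_s,\qquad Z_i(s)=\sigma_i^z\cos2s+\sigma_i^y\sin2s .$$

The amplitude is exponentially small, so the ordinary norm is too coarse to estimate it. We change basis on each site by

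$$S=\bigotimes_i S^{\tau_i}(\sigma^x)^{(1-x_i)/2},\qquad S^\pm=\begin{pmatrix}1&n^\pm\\0&r\end{pmatrix}, \tag{8}$$

with $|n^\pm|\le2$ and $r>0$. The vector $\phi_s=SW_s|x\rangle$ starts at the all-up state $|0\rangle$ and obeys

$$\partial_s\phi_s=-i\lambda H_c(O(s))\phi_s,\qquad O_i(s)=x_i\,S^{\tau_i}Z_i(s)(S^{\tau_i})^{-1}. \tag{9}$$

When $|\cos2\theta|\le1/2$, we may choose $n^+=-i\tan\theta$ and $n^-=i\cot\theta$. For every $r$ this gives

$$\mathcal A(\lambda)=\mathcal A(0)\,\langle0|\phi_\theta\rangle. \tag{10}$$

The Dyson series then yields $\ln\langle0|\phi_\theta\rangle=-i\lambda K_1+\lambda^2K_2+O(\lambda^3)$, with $K_1=\int_0^\theta H_c(z(s))\,ds$ and

$$K_2=-\!\int_{0<s<s'<\theta}\ \sum_{I\neq\emptyset}\partial_IH_c(z(s))\,\partial_IH_c(z(s'))\prod_{i\in I}\chi_i(s,s')\,ds\,ds'. \tag{11}$$

Here $I$ runs over sets of sites. With $n_i=n^{\tau_i}$,

$$\begin{aligned}z_i(s)&=\langle0|O_i(s)|0\rangle=x_i(\cos2s+in_i\sin2s),\\ \chi_i(s,s')&=\langle0|O_i(s')|1\rangle\langle1|O_i(s)|0\rangle=\sin2s\,\big[(1+n_i^2)\sin2s'-2in_i\cos2s'\big].\end{aligned} \tag{12}$$

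Both $K_1$ and $K_2$ are real. The natural small parameter is

$$\epsilon=|\lambda|^2(1+\theta)^{4-p}, \tag{13}$$

which is about $t^2$ for the SK model and $t/h$ for the 3-spin model. The following bounds, derived in Appendix A, are uniform in $N$ and $\theta$.

**Lemma 1.** *Assume Eq. (6) and $\epsilon\le1$.*

*(i) For any basis of the form (8) and $0\le s\le\theta$, we have $\big|\ln\|\phi_s\|\big|\le C_r\sqrt\epsilon\,N$.*

*(ii) For every $\alpha>0$ there is $\kappa>0$, and then for every $\eta>0$ there is $\epsilon_0\in(0,1]$, with the following property. If $|\cos2\theta|\le1/2$, $\epsilon\le\epsilon_0$ and*

$$\sum_{i\in B}\Xi_i\le\kappa N\quad\text{whenever }|B|\le\eta N, \tag{14}$$

*then*

$$\ln|\mathcal A(\lambda)/\mathcal A(0)|\le\mathrm{Re}\,(-i\lambda K_1+\lambda^2K_2)+\alpha\epsilon N. \tag{15}$$

Condition (14) prevents a few spins from carrying a large share of the squared local field. The right side of Eq. (15) is harmonic up to a small error, and the bound is attained at $\lambda=0$. It therefore cannot be far from an equality along a whole real interval.

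**Lemma 2.** *If $g$ is holomorphic near the closed unit disc, $g(0)=1$ and $|g|\le e^E$ on the disc, then*

$$\int_{1/4}^{1/2}|g(w)|^2dw\ge C_0^{-1}e^{-C_0E}$$

*for an absolute constant $C_0$.*

*Proof.* Let $M$ be the maximum of $|g|$ on $[1/4,1/2]$, and let $\varpi>0$ be the harmonic measure of this interval in the slit disc, seen from the origin. The two-constants theorem [12] gives $0\le\varpi\ln M+(1-\varpi)E$, so $M\ge e^{-E/\varpi}$. Cauchy's estimate gives $|g'|\le2e^E$ on the interval. Hence $|g|\ge M/2$ on a subinterval of length at least $Me^{-E}/8$. ∎

## IV. Performance

### A. Local-field correlations

Take $\theta$ within $1/N$ of $\pi m-\pi/4$, for an integer $m\ge1$. Then $|\mathcal A(0)|^2\ge2^{-N}/C$ and $n_i=i\tau_i+O(1/N)$. Up to $O(1/N)$ in the coefficients,

$$z(s)=x\cos2s-y\sin2s,\qquad \chi_i=2\tau_i\sin2s\cos2s'.$$

The single-site terms of Eq. (11) involve $b_i(s)=-\partial_iH_c(z(s))$.

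In the SK model, $b_i(s)\sin2s$ and $b_i(s)\cos2s$ have time averages $-b_i^y/2$ and $b_i^x/2$. The single-site terms thus give $\theta^2N\Gamma/4+O(\theta N)$, where

$$\Gamma=\frac1N\sum_i(x_ib_i^x)(y_ib_i^y). \tag{16}$$

This measures the correlation between the stabilities of the same spin in the two configurations.

In the 3-spin model both averages vanish. With $\varphi=2s$, write $b_i=B_0+B_1\cos2\varphi+B_2\sin2\varphi$, where $B_{0,1}=(b_i^{xx}\pm b_i^{yy})/2$ and $B_2=-b_i^{xy}$. The average of $b_i\cos\varphi$ times an antiderivative of $b_i\sin\varphi$ in $\varphi$ is $-\frac12[B_0^2-(B_1^2+B_2^2)/6]$. The single-site terms now give $\theta N\Gamma/2+O(N)$, where

$$\Gamma=\frac1N\sum_i\tau_i\left[\frac{(b_i^{xx}+b_i^{yy})^2}{4}-\frac{(b_i^{xx}-b_i^{yy})^2}{24}-\frac{(b_i^{xy})^2}{6}\right]. \tag{17}$$

Let $\mathcal G_\eta=\{x:H_c(x)\le E_0+\eta N\}$. The facts needed about the landscape are proved in Appendix B.

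**Lemma 3.** *For $p=2,3$, each of the following holds with high probability.*

*(a) Eq. (6) holds with a fixed $L$.*

*(b) For each small fixed $\eta>0$, $e^{c_\eta N}\le|\mathcal G_\eta|\le e^{\varsigma(\eta)N}$, where $c_\eta>0$ and $\varsigma(\eta)\to0$ as $\eta\to0$.*

*(c) Given $\kappa>0$, Eq. (14) holds for all $x,y\in\mathcal G_\eta$ if $\eta$ is small enough.*

*(d) There is $\gamma>0$ such that, if $\eta$ is small enough, $\Gamma\ge\gamma$ for all $x,y\in\mathcal G_\eta$ with $|q|\le\eta$.*

*(e) For all $x,y$, all $2\le k\le p$ and all lists $u,v$ drawn from $\{x,y\}$,*

$$\Big|\sum_{|I|=k}\mathcal J_I(u)\mathcal J_I(v)\prod_{i\in I}\tau_i\Big|\le C|q|N+N^{3/4}.$$

In each term of Eq. (11), the dependence on $s$ and on $s'$ is through homogeneous polynomials of degree $p$ in the cosine and sine. These have mean zero when $p=3$, so the double time integrals are $O(\theta^{4-p})$ in both models. Part (e) then controls the terms with $|I|\ge2$, and

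$$K_2=\frac{p-1}4\,\theta^{4-p}N\,\big[\Gamma+O(|q|+\theta^{-1})+o(1)\big]. \tag{18}$$

### B. Transition probabilities

**Proposition 4.** *For $p=2,3$ there are $\eta,c_1,h_1,C>0$ such that, with high probability, for all $\bar h\ge h_1$ and $T\ge\bar h^{\,p-2}$,*

$$Q(y|x)\ge\frac{2^{-N}}{CN\bar hT}\times\begin{cases}e^{-CN/\bar h}&\text{for all }x,y,\\ e^{c_1N}&\text{if }|q|\ge\eta\text{ or if }x,y\in\mathcal G_\eta.\end{cases} \tag{19}$$

*Proof.* Fix the constants in the following order. Take $\gamma$ from Lemma 3(d), set $\alpha=\gamma/(128C_0)$, and take $\kappa$ from Lemma 1(ii). Choose $\eta\le1/4$ small enough for Lemma 3(b)–(d) and for the $O(|q|)$ term in Eq. (18) to be at most $\gamma/8$ when $|q|\le\eta$. Then take $\epsilon_0$ from Lemma 1(ii), and finally take $h_1$ large.

Substituting $\theta=ht$ and $w=\bar h/(2h)$ in Eq. (3) gives

$$Q(y|x)\ge\frac1{\bar hT}\int_0^{\bar hT}\!d\theta\int_{1/4}^{1/2}\!dw\,|\mathcal A(2w/\bar h)|^2. \tag{20}$$

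In each case below we keep only a $\theta$ interval of length $2/N$.

For $\theta\le2$ with $|\cos2\theta|\le1/2$, Eq. (10) and Lemma 1(i) with $r=1$ bound $|\mathcal A/\mathcal A(0)|$ by $e^{CN/\bar h}$ on $|w|\le1$. By Lemma 2, the inner integral is at least $C^{-1}|\mathcal A(0)|^2e^{-CN/\bar h}$. Centering the interval at $\pi/4$ proves the first line of Eq. (19).

If $|q|\ge\eta$, center it instead where $\cos2\theta=\eta\,\mathrm{sgn}\,q$. Eq. (7) gives $|\mathcal A(0)|^2\ge C^{-1}2^{-N}e^{\eta^2N/2}$, which proves the second line for these pairs.

It remains to treat $x,y\in\mathcal G_\eta$ with $|q|\le\eta$. For large $\bar h$ we can choose $m$ such that

$$\bar\epsilon=(2/\bar h)^2(1+\theta)^{4-p}\in[\epsilon_0/2,\epsilon_0]$$

for all $\theta$ within $1/N$ of $\pi m-\pi/4$. These $\theta$ are large and satisfy $\theta\le\bar h^{\,p-1}\le\bar hT$. Eq. (18) gives $K_2\ge\gamma(1+\theta)^{4-p}N/8$, so $\lambda^2K_2\ge\gamma\bar\epsilon N/128$ for $\lambda=2w/\bar h$ with $w\in[1/4,1/2]$.

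By Eq. (15), Lemma 2 applies to

$$g(w)=e^{i\lambda K_1-\lambda^2K_2}\,\mathcal A(\lambda)/\mathcal A(0)$$

with $E=\alpha\bar\epsilon N$. Since $K_1$ is real, the inner integral in Eq. (20) is at least

$$C^{-1}2^{-N}e^{(\gamma/64-C_0\alpha)\bar\epsilon N}\ge C^{-1}2^{-N}e^{\gamma\epsilon_0N/256}.\qquad∎$$

A proposal that depends only on Hamming distance gives each pair a probability at most $\binom Nd^{-1}$. For sufficiently small $|q|$ and subexponential $\bar hT$, Eq. (19) exceeds this exponentially on near-ground states. Such nearly orthogonal pairs are known to be plentiful in the SK model [13].

### C. Spectral gap

We now prove Theorem 1. Let $\mathcal G=\mathcal G_\eta$, $\mathcal G'=\mathcal G_{\eta/2}$, $c_2=\min\{c_1,c_{\eta/2}/2\}$ and

$$Q_*=\frac{2^{-N}e^{c_2N}}{CN\bar hT}.$$

For large $\bar h$, Proposition 4 and Lemma 3(b) give $Q(y|x)\ge Q_*$ on $\mathcal G\times\mathcal G$ and on the diagonal. They also give $Q(y|x)\ge Q_*/|\mathcal G'|$ everywhere.

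The Dirichlet form of the chain is

$$\mathcal E(f)=\tfrac12\sum_{x,y}\min\{\pi(x),\pi(y)\}\,Q(y|x)\,(f_x-f_y)^2.$$

Subtract a constant so that $f_{x_0}=0$. The direct moves to $x_0$ give $\sum_{x\in\mathcal G}\pi(x)f_x^2\le\mathcal E/Q_*$.

The remaining configurations are routed through $\mathcal G'$. If $\beta\ge2/\eta$, every $y\in\mathcal G'$ satisfies $\pi(\mathcal G^c)\le2^Ne^{-\beta\eta N/2}\pi(y)\le\pi(y)$. Therefore

$$\sum_{x\notin\mathcal G}\pi(x)f_x^2\le\frac2{|\mathcal G'|}\sum_{x\notin\mathcal G,\;y\in\mathcal G'}\pi(x)\big[(f_x-f_y)^2+f_y^2\big]\le\frac{4\mathcal E}{Q_*}.$$

Thus $\mathrm{Var}_\pi f\le5\mathcal E/Q_*$. Every holding probability is at least $Q_*$, so no eigenvalue lies below $-1+2Q_*$. Hence $\delta\ge Q_*/5$.

Finally, choose $\eta'$ with $\varsigma(\eta')\le c_2/4$. For $\beta\ge1/\eta'$,

$$1/\pi(x_0)\le|\mathcal G_{\eta'}|+2^Ne^{-\beta\eta'N}\le2e^{c_2N/4}.$$

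Eq. (5) follows with $c=c_2/4$. ∎

### D. Shorter quenches

The time scale $h^{p-2}$ is the right one for these transition probabilities.

**Theorem 5.** *For $p=2,3$ and every $\alpha>0$ there is $\epsilon_1>0$ such that, with high probability, for all $h\ge1/\epsilon_1$, $t\le\epsilon_1h^{p-2}$ and all $x,y$,*

$$Q_{h,t}(y|x)\le e^{\alpha N}\binom Nd^{-1}.$$

*Proof.* Take $n^\pm=0$ and $r=\rho^{-1/2}$ with $\rho=\alpha/2$. Since $\mathcal A=\langle y|e^{-i\theta X}S^{-1}|\phi_\theta\rangle$, the Cauchy-Schwarz inequality gives

$$|\mathcal A|^2\le\|\phi_\theta\|^2(\cos^2\theta+\rho\sin^2\theta)^{N-d}(\sin^2\theta+\rho\cos^2\theta)^d\le\|\phi_\theta\|^2\frac{(1+\rho)^N}{\binom Nd}.$$

Here $\epsilon\le4\epsilon_1$, so Lemma 1(i) gives $\|\phi_\theta\|^2\le e^{\alpha N/2}$ for small $\epsilon_1$. ∎

Well before this time, the quench is dominated, up to an arbitrarily small exponential rate, by the classical rule of drawing $d$ uniformly and flipping $d$ random spins. In the 3-spin model, a stronger field therefore delays the enhancement between orthogonal valleys without removing it.

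## V. Conclusion

In the zero-field SK and 3-spin models at low temperature, randomized strong quenches of finite duration beat the uniform proposal by an exponential factor. The guaranteed exponent is independent of the field over the range in Theorem 1. Distant near-ground states have correlated local fields, and this correlation raises the amplitude between them above its non-interacting value.

The constant $c$ is far too small to account for the numerical exponents, and we make no claim against the best classical samplers. The proven gain comes from an early part of the time window. This is the origin of the restriction $\bar hT\le e^{cN}$, and it leaves the strict long-time limit of Ref. [5] open. We also use the average over the field, so the same statement for one prescribed value of $h$ remains to be proved.

## Appendix A: Weighted Norm Bound

Set $\zeta=|\lambda|(1+\theta)^{3-p}$, so that $\zeta^2\le\epsilon$ and $|\lambda|\zeta\theta\le\epsilon$. Constants may depend on $r$ unless stated otherwise.

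Let $u,u'$ be lists of vectors of norm $O(\sqrt N)$, and let $I$ range over $k$-tuples. Fixing all but one index of $I$, applying Eq. (6) and summing gives

$$\begin{gathered}\sum_I|\mathcal J_I(u)|^2\le CN,\qquad \sum_I|\mathcal J_I(u)-\mathcal J_I(u')|^2\le C|u-u'|^2,\\ \sum_{I:\,i_1=i}|\mathcal J_I(u)|^2\le C\quad\text{for each }i,\text{ if }k\ge2.\end{gathered} \tag{A1}$$

**Phase-space equation.** We use the standard symbol calculus of spin coherent states [14]. For $\omega\in(S^2)^N$, let $\Pi_\omega=\bigotimes_i(1+\omega_i\cdot\vec\sigma_i)$ and $f_s(\omega)=\langle\phi_s|\Pi_\omega|\phi_s\rangle\ge0$. With the uniform probability measure on $(S^2)^N$, we have $\int f_s=\|\phi_s\|^2$. Let $\nu_*$ be the product measure with density $f_0=\prod_i(1+\omega_i^3)$.

On one site, with $\nabla$ the tangential gradient,

$$\Pi_\omega\sigma^a=[\omega^a+\nabla^a-i(\omega\times\nabla)^a]\,\Pi_\omega .$$

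Integrating by parts shows that, for each $2\times2$ matrix $O$,

$$\int G\,\Pi_\omega O=\int(D_OG)\,\Pi_\omega,\qquad D_O=a_O+V_O. \tag{A2}$$

Here $a_O$ is an affine function and $V_O$ is a smooth complex vector field. Both are linear in $O$, with $a_1=1$ and $a_{\sigma^a}=3\omega^a$. Let $D_i(s)=a_i(s)+V_i(s)$ correspond to $O_i(s)$. For real $G$, Eq. (9) becomes

$$\partial_s\int Gf_s=\int2\,\mathrm{Re}\,[-i\lambda H_c(D(s))G]\,f_s .$$

We remove the leading term with the weight $e^{F_s}$, where

$$F_s=\int_s^\theta2\,\mathrm{Re}\,[-i\lambda H_c(a(s'))]\,ds'.$$

Let $\nu_s$ be the probability measure with density proportional to $e^{F_s}f_s$. Since $F_\theta=0$, integrating $\partial_s\ln\int e^{F_s}f_s$ gives

$$\begin{gathered}\ln\|\phi_\theta\|^2=\ln\mathbb E_{\nu_*}e^{F_0}+\int_0^\theta\mathbb E_{\nu_s}R_s\,ds,\\ R_s=2\,\mathrm{Re}\,\big[-i\lambda\big(e^{-F_s}H_c(D)e^{F_s}-H_c(a)\big)\big].\end{gathered} \tag{A3}$$

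Call $u(\omega)$ a *site vector* if $u_i=x_iu^{\tau_i}(\omega_i)$ for two affine functions $u^\pm$ with bounded coefficients. The weight $F_s$ is a combination of boundedly many terms $\mathcal J(u^1,\dots,u^p)$ of site vectors, with coefficients $O(\zeta)$. For $p=3$ this uses the fact that a homogeneous cubic in $(\cos2s,\sin2s)$ has a bounded integral. By Eqs. (6) and (A1),

$$|F_s|\le C\zeta N,\qquad \sum_I|V_IF_s|^2\le C\zeta^2N,$$

where $V_I=\prod_{i\in I}V_i$ and the sites of $I$ are distinct.

The part of $e^{-F}\mathcal J(D,\dots,D)e^F$ that is linear in $F$ equals $\sum_{k\ge1}\binom pk\sum_{|I|=k}\mathcal J_I(a)V_IF$. The nonlinear terms are $\mathcal J(VF,VF)$ for $p=2$. For $p=3$ they are multiples of $\mathcal J(a,VF,VF)$, $\mathcal J(VF,VF,VF)$ and $\sum_{ij}\mathcal J_{ij}(VF)V_iV_jF$. Each is $O(\zeta^2N)$. Hence

$$R_s=R_s^{(1)}+O(|\lambda|\zeta^2N),$$

where $R_s^{(1)}$ is a combination, with coefficients $O(|\lambda|\zeta)$, of boundedly many functions

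$$\Psi(\omega)=\sum_{I=(i_1,\dots,i_k)}\mathcal J_I(u(\omega))\,\mathcal J_I(u'(\omega))\prod_{j=1}^kw^j_{i_j}(\omega_{i_j}). \tag{A4}$$

Here $u,u'$ are lists of site vectors and the $w^j_i$ are bounded functions.

By Eq. (A1), $|\Psi|\le CN$. Eq. (A3) then gives $\big|\ln\|\phi_\theta\|\big|\le C(\zeta+\epsilon)N$. The same argument applies at any earlier final time, which proves Lemma 1(i).

**The initial weight.** If $O|0\rangle=0$, Eq. (A2) gives $\mathbb E_{\nu_*}[(a_O+V_O)G]=0$. The symbols of $|0\rangle\langle1|$ and $|1\rangle\langle1|$, with their conjugates, span the affine functions of mean zero. Every such function $g$ therefore has a smooth vector field $\tilde V$ with $\mathbb E_{\nu_*}[gG]=\mathbb E_{\nu_*}[\tilde VG]$.

Centering one slot of $\mathcal J$ at a time writes $F_0-\mathbb E_{\nu_*}F_0$ as a combination of terms $\sum_i\mathcal J_i(u)g_i(\omega_i)$, in which $\mathcal J_i(u)$ does not depend on $\omega_i$. Let $\nu^v\propto e^{vF_0}\nu_*$. Differentiating $\ln\mathbb E_{\nu_*}e^{vF_0}$ in $v$ and integrating by parts gives

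$$\ln\mathbb E_{\nu_*}e^{F_0}=\mathbb E_{\nu_*}F_0+\int_0^1v\,\mathbb E_{\nu^v}\tilde R\,dv. \tag{A5}$$

The function $\tilde R$ is a combination of boundedly many functions (A4), with coefficients $O(\zeta^2)$.

Let $\Delta$ be the supremum of $|\mathbb E_\nu\Psi-\mathbb E_{\nu_*}\Psi|$ over these functions and over the measures $\nu=\nu_s,\nu^v$. Replacing every measure in Eqs. (A3) and (A5) by $\nu_*$ yields

$$\big|\ln\|\phi_\theta\|^2-\mathcal T\big|\le C\epsilon(\Delta+\zeta N), \tag{A6}$$

where $\mathcal T$ is a polynomial of degree two in $\lambda$ and $\bar\lambda$.

At fixed $N$ and $\theta$, $\Delta\to0$ as $\lambda\to0$. So $\mathcal T$ is the second-order Taylor polynomial of $\ln\|\phi_\theta\|^2$. Using $|\langle1|O_i(s)|0\rangle|=r|\sin 2s|$ and the Dyson series, we can read it off:

$$\mathcal T=2\,\mathrm{Re}\,(-i\lambda K_1+\lambda^2K_2)+|\lambda|^2\sum_{I\ne\emptyset}r^{2|I|}\Big|\int_0^\theta\partial_IH_c(z(s))\sin^{|I|}\!2s\,ds\Big|^2 .$$

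Each integrand is again homogeneous of degree $p$. For $r\le1$, the last term is thus at most $C'r^2\epsilon N$, with $C'$ independent of $r$.

**Comparison of measures.** Fix $\rho\in(0,1)$, and let $\mu$ be the product measure with single-site density $[1+\omega^3+\rho(1-\omega^3)]/(1+\rho)$. We have $\phi_s=\mathrm{diag}(1,\sqrt\rho)^{\otimes N}\phi_s'$, where $\phi'_s$ is the vector defined with $r/\sqrt\rho$ in place of $r$. The Cauchy-Schwarz inequality gives

$$f_s\le\|\phi_s'\|^2(1+\rho)^N\mu .$$

Apply Lemma 1(i) to both vectors. For $\epsilon$ small enough in terms of $r$ and $\rho$, every $\nu_s$ and $\nu^v$ then has density at most $e^{2\rho N}$ with respect to $\mu$.

Marton's inequality [15] states that a measure of relative entropy $D$ with respect to a product measure can be coupled to it so that the expected number of differing coordinates is at most $\sqrt{ND/2}$. The single-site marginals of $\mu$ and $\nu_*$ differ by at most $\rho$ in total variation. We can therefore couple $\omega\sim\nu$ to $\omega'\sim\nu_*$ so that the set $B$ of differing sites has $\mathbb E|B|\le2\sqrt\rho\,N$.

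In Eq. (A4), first change the site vectors from $\omega$ to $\omega'$, and then change the factors $w$. By Eq. (A1), the first step costs at most $C\sqrt{N|B|}$. The second costs at most $C|B|$ if $k\ge2$. If $k=1$, it costs at most

$$C\sum_{i\in B}\big(|\mathcal J_i(u(\omega'))|^2+|\mathcal J_i(u'(\omega'))|^2\big).$$

Under $\nu_*$, the mean of a site vector is a bounded combination of $x$ and $y$. So $\mathcal J_i(u(\omega'))$ has a mean of squared modulus at most $C\Xi_i$. Its fluctuation is a multilinear polynomial of degree at most two in independent, bounded, centered variables. By Eq. (A1) its coefficients have a bounded sum of squares, so its fourth moment is bounded.

The fluctuations thus contribute at most $C\sqrt{N\,\mathbb E|B|}$ in expectation. For the means, use Eq. (14) when $|B|\le\eta N$, and use $\sum_i\Xi_i\le CN$ otherwise. Altogether,

$$\Delta\le C\big(\rho^{1/4}+\kappa+\sqrt\rho/\eta\big)N .$$

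Choose $r$ with $C'r^2\le\alpha$. Next choose $\kappa$, then $\rho$ in terms of $\eta$, and then $\epsilon_0$, so that the right side of Eq. (A6) is at most $\alpha\epsilon N$. Since $|\langle0|\phi_\theta\rangle|\le\|\phi_\theta\|$, Lemma 1(ii) follows. ∎

## Appendix B: Landscape Estimates

We use Gaussian concentration and Sudakov's inequality in their standard forms [15]. In particular, $E_0=-eN+o(N)$ with high probability, for a bounded deterministic $e=e(N)$.

**Part (a).** For fixed real unit vectors, $\mathcal J(u^1,\dots,u^p)$ is Gaussian with variance at most $N^{1-p}$. A union bound over a net of size $e^{O(N)}$ gives Eq. (6) for real vectors. The complex case follows on increasing $L$.

**Part (b).** By Eq. (6), flipping $d$ spins changes the energy by at most $C\sqrt{Nd}$. So $\mathcal G_\eta$ contains a Hamming ball of linear radius, which gives the lower bound.

For the upper bound we perturb the disorder, as in the theory of multiple valleys [16]. If $H'$ is an independent copy of $H_c$, then $\sqrt{1-\eta}\,H_c+\sqrt\eta\,H'$ has the law of $H_c$. Its minimum is therefore $E_0+o(N)$. Restricting the minimization to $\mathcal G_\eta$ gives

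$$\max_{\mathcal G_\eta}(-H')\le C\sqrt\eta\,N$$

with high probability. By concentration, the same bound holds for the expectation over $H'$.

Consider a maximal subset of $\mathcal G_\eta$ with pairwise overlaps $|q|\le1-\sqrt\eta$. Differences of $H'$ on it have variance at least $\sqrt\eta\,N$. Sudakov's inequality bounds its size by $e^{C\sqrt\eta N}$. Balls of radius $\sqrt\eta\,N/2$ around its points and their negatives cover $\mathcal G_\eta$. Hence $\varsigma(\eta)=O(\sqrt\eta\ln(1/\eta))$.

**Part (c).** Fix $B$ with $|B|\le\eta N$, and let $x^B$ be $x$ with its entries in $B$ set to zero. By Eq. (6), $|H_c(x)-H_c(x^B)|\le C\sqrt\eta\,N$, with $C\ge1$. Let $\mathcal G^B$ consist of the configurations for which $H_c(x^B)$ is within $3C\sqrt\eta\,N$ of its minimum. Then

$$\mathcal G_\eta\subset\mathcal G^B\subset\mathcal G_{5C\sqrt\eta},$$

and $\mathcal G^B$ depends only on the couplings that avoid $B$.

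Condition on those couplings. For a list $u$ drawn from $\mathcal G^B$, the variables $\mathcal J_i(u^B)$ with $i\in B$ are independent Gaussians of variance at most one. Their squares sum to more than $\kappa'N$ with probability at most $2^{|B|/2}e^{-\kappa'N/4}$.

Take a union bound over $B$ and $u$, on the event that $|\mathcal G^B|\le e^{\varsigma(5C\sqrt\eta)N}$. By part (b), this event holds for all $B$ simultaneously with high probability. For any fixed $\kappa'>0$, the union bound succeeds when $\eta$ is small. Restoring the entries in $B$ changes the vector $(\mathcal J_i(u))_i$ by at most $C\sqrt{\eta N}$, which proves the claim.

**Part (d).** We first bound $e$ from below. For $p=2$, rounding the top eigenvector of the coupling matrix gives a ground-state energy of magnitude at least $(2/\pi-o(1))N$ for couplings of variance $1/N$ [17]. In our normalization, $e^2\ge8/\pi^2-o(1)$.

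For $p=3$, apply the usual second moment method to the number of $x$ with $H_c(x)\le-e'N$. There are at most $4^Ne^{-Nq^2/2}$ pairs with overlap $q$. A pair qualifies with probability at most $\exp[-Ne'^2/(1+q_+^3)+o(N)]$, where $q_+=\max(q,0)$. The second moment is thus within a factor $e^{o(N)}$ of the squared mean whenever

$$e'^2\le\min_{q>0}\frac{1+q^3}{2q}=0.944\ldots$$

A qualifying $x$ then exists with probability $e^{-o(N)}$, and concentration gives $e^2\ge0.94$ for large $N$.

Next, add independent diagonal entries to $\mathcal J$ so that it becomes the symmetrization of an i.i.d. Gaussian tensor, which is rotation invariant. The new entries form a vector or a matrix with operator norm $O(N^{-1/2})$ in the case $p=3$, and a diagonal of Euclidean norm $O(1)$ in the case $p=2$. With high probability they change all local-field vectors by $O(1)$ in norm, and so change $\Gamma$ and the energy densities by $o(1)$.

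Fix $x,y$ with $|q|\le\eta$. The diagonal matrix $\tau$ exchanges $x$ and $y$, so it preserves their span and its orthogonal complement. On the complement it has eigenvalues $\pm1$ with multiplicities $N(1\pm q)/2-1$. Keep $\tau$ fixed and orthogonalize $y$ against $x$, preserving its norm. By Eq. (6), this costs $O(\eta)$ in $\Gamma$ and in the energy density.

Below, $e_1,e_2,f,f'$ are independent $\mathcal N(0,1/N)$ variables, with $e_1=-H_c(x)/N$ and $e_2=-H_c(y)/N$. The vectors $\xi,\xi',\xi''$ are independent standard Gaussians on the complement. Membership in $\mathcal G_\eta$ forces $e_1,e_2=e+O(\eta)$, which has probability at most $\exp[-N(e^2-C\eta)]$.

For $p=2$,

$$b^x=2e_1x+\sqrt2fy+\sqrt2\,\xi,\qquad b^y=\sqrt2fx+2e_2y+\sqrt2\,\xi'.$$

Therefore $\Gamma=\Gamma_0+O(\eta)$, with

$$\Gamma_0=4e^2+2f^2+\tfrac2N\,\xi^{\mathsf T}\tau\xi',\qquad \mathbb E\,e^{-N\Gamma_0/4}\le e^{-Ne^2}(3/4)^{-N/2}.$$

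By Markov's inequality, a given pair violates (d) with probability at most $e^{-N[\Lambda-C(\gamma+\eta)]}$, where

$$\Lambda=2e^2+\tfrac12\ln\tfrac34>1.47 .$$

For $p=3$,

$$\begin{aligned}b^{xx}&=3e_1x+\sqrt3fy+\sqrt3\,\xi,\\ b^{xy}&=\sqrt3fx+\sqrt3f'y+\sqrt{3/2}\,\xi'',\\ b^{yy}&=\sqrt3f'x+3e_2y+\sqrt3\,\xi'.\end{aligned}$$

Substituting into Eq. (17) gives $\Gamma=\Gamma_0+O(\eta)$, with

$$\Gamma_0=\tfrac{21}4e^2+\tfrac{5\sqrt3}4e(f+f')+\tfrac34ff'+\frac1N\sum_j\pm\Big(\tfrac32g_j^2-\tfrac14g_j'^2-\tfrac14g_j''^2\Big).$$

The $g$'s are independent standard Gaussians, and the signs are the eigenvalues of $\tau$ on the complement. Evaluating the Gaussian integral $\mathbb E\,e^{-N\Gamma_0/5}$ gives the same form of bound, now with

$$\Lambda=e^2\Big(1+\tfrac{21}{20}-\tfrac{15}{92}\Big)+\tfrac14\ln0.64+\tfrac12\ln0.99>1.65 .$$

In both cases $\Lambda>2\ln2$. A union bound over the $4^N$ pairs proves (d) for small $\gamma$ and $\eta$.

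**Part (e).** The sum has mean $O(q^2N)+O(1)$. As a quadratic form in the standardized couplings, it has operator norm $O(1/N)$ and Frobenius norm $O(1)$. Indeed, its rank is $O(N^2)$ for $k=2$, and for $k=3$ it is diagonal with $O(N^3)$ entries of size $O(N^{-2})$.

The Hanson-Wright inequality [18] bounds the probability of a deviation $a$ in a Gaussian quadratic form $M$ by $2\exp[-c\min(a^2/\|M\|_F^2,\,a/\|M\|)]$. For $a=N^{3/4}/2$ this is $2e^{-cN^{3/2}}$, which survives the union bound over $x,y$. ∎

## References

[1] D. Layden et al., Quantum-enhanced Markov chain Monte Carlo, Nature **619**, 282 (2023).

[2] J. Christmann, P. Ivashkov, M. Chiurco and G. Mazzola, From quantum-enhanced to quantum-inspired Monte Carlo, Phys. Rev. A **111**, 042615 (2025).

[3] W. T. Hsieh, A. Orfi and D. Sels, Adiabatic dressing of quantum enhanced Markov chains, arXiv:2603.28076.

[4] A. Orfi and D. Sels, Bounding the speedup of the quantum-enhanced Markov-chain Monte Carlo algorithm, Phys. Rev. A **110**, 052414 (2024).

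[5] A. Orfi and D. Sels, Quantum enhanced Markov chains require fine-tuned quenches, arXiv:2408.07881.

[6] M. B. Hastings, A short path quantum algorithm for exact optimization, Quantum **2**, 78 (2018).

[7] A. M. Dalzell, N. Pancotti, E. T. Campbell and F. G. S. L. Brandão, Mind the gap: achieving a super-Grover quantum speedup by jumping to the end, STOC (2023).

[8] S. Boulebnane and A. Montanaro, Solving Boolean satisfiability problems with the quantum approximate optimization algorithm, PRX Quantum **5**, 030348 (2024).

[9] F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts, On zeros and algorithms for disordered systems: mean-field spin glasses, preprint (2025).

[10] A. Zlokapa, A rigorous quasipolynomial-time classical algorithm for SYK thermal expectations, arXiv:2604.21089.

[11] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).

[12] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

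[13] W.-K. Chen, M. Handschy and G. Lerman, On the energy landscape of the mixed even $p$-spin model, arXiv:1609.04368.

[14] E. H. Lieb, The classical limit of quantum spin systems, Commun. Math. Phys. **31**, 327 (1973).

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[16] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014).

[17] M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington-Kirkpatrick spin glass model, Commun. Math. Phys. **112**, 3 (1987).

[18] M. Rudelson and R. Vershynin, Hanson-Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. **18**, 82 (2013).
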